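\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fsat}{\textsc{Planar Monotone $f$-Sat}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\dN}{\mathsf{N}}
\newcommand{\dE}{\mathsf{E}}
\newcommand{\dS}{\mathsf{S}}
\newcommand{\dW}{\mathsf{W}}
\DeclareMathOperator{\east}{east}
\DeclareMathOperator{\north}{north}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the appearance threshold of planar monotone satisfiability with generalized clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Planar monotone formulae with three literals per clause give an $\NP$-complete problem if a clause may repeat a variable, and are always satisfiable if it may not. We replace the disjunction by an arbitrary nonconstant increasing Boolean function $f$ of $r$ distinct variables, and study the least bound $\sigma(f)$ on variable appearances that admits an unsatisfiable planar monotone formula. If $f$ is not a 2-CNF, the problem with at most $s\geq 3$ appearances is trivial for $s<\sigma(f)$ and $\NP$-complete otherwise. We show that $\sigma$ takes every value in $\{2,3,\ldots,\infty\}$, that it is undecidable whether $\sigma(f)$ is finite, and that no computable function of $r$ bounds its finite values. In contrast, the threshold is at most $r+1$ if variables may be repeated, and at most $4^r$ without planarity.
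\end{abstract}

\section{Introduction}

A formula whose clauses have three distinct variables is satisfiable if no variable appears more than three times, whereas four appearances make the satisfiability problem $\NP$-complete \cite{Tovey}. Kratochv\'il, Savick\'y and Tuza \cite{KST} proved that such a jump occurs for every clause size $r\geq 3$. Gebauer, Szab\'o and Tardos \cite{GST} located it at $(2/e+o(1))2^r/r$ appearances.

We use generalized clauses in the sense of Schaefer \cite{Schaefer}. Throughout, $f\colon\{0,1\}^r\to\{0,1\}$ is nonconstant and \emph{increasing}, i.e., changing an argument from $0$ to $1$ never decreases the value. An \emph{$f$-clause} is a constraint $f(\ell_1,\ldots,\ell_r)=1$, where the $\ell_i$ are literals of $r$ \emph{distinct} variables. It is \emph{monotone} if its literals are all positive or all negative. A collection of clauses is \emph{planar} if its incidence graph, which joins each clause to its variables, is planar. No cyclic order of the variables around a clause is prescribed. The suffix -$s$ restricts a problem to instances with at most $s$ appearances of each variable.

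Darmann, D\"ocker and Dorn \cite{DDD} proved planar monotone satisfiability $\NP$-complete for clauses of size two or three and three appearances. They did the same for clauses of size three and four appearances, provided that literals may be duplicated. Observing that the known rules for replacing short clauses destroy planarity, they asked whether any bound $s$ gives hardness for three distinct variables per clause, and what the least such $s$ is. Pilz \cite{Pilz} showed that all these instances are satisfiable. Thus the ban on duplicates matters in the plane, and the explicit classification of planar Boolean constraint problems by Dvo\v{r}\'ak and Kupec \cite{DK} and Kazda, Kolmogorov and Rol\'inek \cite{KKR} does not carry over to constraints on distinct variables.

We ask which answers the question of \cite{DDD} can have when the disjunction is replaced by another function $f$. Since planar graphs are sparse, one might expect that either a few appearances suffice or no number does. We show instead that the answer can be the output of any prescribed computation. From a Turing machine we compute a function $f$ for which the least bound admitting an unsatisfiable instance is exactly $k$ if the machine outputs $k\geq 2$, and for which all instances are satisfiable if the machine does not halt (Theorem~\ref{thm:main}).

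The closest undecidability results that we know of concern planar \emph{counting} problems. Cai, Maran and Young \cite{CMY} proved that the existence of certain planar gadgets for weighted graph homomorphisms is undecidable, and \cite{Counting} treats the undecidability of tractability itself. Our proof borrows the simulation of machines by tilings of rectangles (see \cite{Boas,Yang}) and Tseitin's parity contradiction \cite{Tseitin}. It also uses labellings that may report a defect of a grid instead of solving a problem on it, an idea from distributed computing (see \cite{BBOS}). The main new ingredient is Lemma~\ref{lem:realize}, which lets clauses exchange messages in an \emph{arbitrary} planar instance, however their variables are shared.

\section{Bounded planar variants with generalized clauses}

We first relate hardness to the existence of an unsatisfiable instance, and then construct functions with a prescribed threshold.

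\begin{definition}[\fsat]\
\begin{itemize}
\item \textbf{Input:} A planar collection $\mathcal{C}$ of monotone $f$-clauses.
\item \textbf{Question:} Does some truth assignment satisfy all clauses of $\mathcal{C}$?
\end{itemize}
The \emph{appearance threshold} $\sigma(f)$ is the least $s$ such that \fsat-$s$ has an unsatisfiable instance, and $\infty$ if there is no such $s$.
\end{definition}

We have $\sigma(f)\geq 2$, since $f(1,\ldots,1)=1$. Pilz's theorem gives $\sigma(x\vee y\vee z)=\infty$.

A \emph{prime clause} of $f$ is an inclusion-minimal set $I$ of arguments such that $f$ has value $0$ when exactly the arguments in $I$ are $0$. We call $f$ \emph{wide} if it has a prime clause of size at least three. If $f$ is not wide, it is a 2-CNF and \fsat{} is solvable in polynomial time. For wide functions, the argument of Tovey \cite{Tovey} and of Kratochv\'il, Savick\'y and Tuza \cite{KST} adapts as follows.

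\begin{theorem}\label{thm:jump}
If $f$ is wide and $s\geq\max\{3,\sigma(f)\}$ is an integer, then \fsat-$s$ is $\NP$-complete.
\end{theorem}

\begin{proof}
Membership in $\NP$ is clear. Start with an unsatisfiable instance. Repeatedly choose a variable that appears at least twice and replace one of its appearances by a new variable with the same sign. This preserves planarity and eventually makes the instance satisfiable. Let $\mathcal{G}$ be the first satisfiable instance, and let $\ell$ be the literal replaced last. Since $f$ is increasing, a solution of $\mathcal{G}$ in which $\ell$ is true would satisfy the preceding instance. Hence $\mathcal{G}$ forces the value of a variable that appears in it at most $s-1$ times. Negating all literals gives a gadget that forces the opposite value.

We reduce from planar monotone satisfiability with ordinary clauses of two or three distinct variables and at most three appearances per variable, which is $\NP$-complete \cite[Theorem~1]{DDD}. Fix a prime clause $I$ of $f$ with $|I|\geq 3$. Replace each clause $C$ by an $f$-clause of the same sign that has the literals of $C$ at arguments in $I$. At every other argument put the forced variable of a new copy of a gadget, chosen so that the literal is false if the argument is in $I$ and true otherwise. By the minimality of $I$, the new clause is then equivalent to $C$. Each gadget is attached by a single edge, so the result is planar, and no variable appears more than $s$ times.
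\end{proof}

The threshold is easy to bound if either of our two restrictions is dropped. If duplicates are allowed, the clauses $f(x_i,\ldots,x_i)$ for $1\leq i\leq r$ and $f(\bar{x}_1,\ldots,\bar{x}_r)$ form an unsatisfiable planar instance with $r+1$ appearances per variable. If planarity is not required, take $2r-1$ variables and put one positive and one negative clause on every $r$ of them. Some $r$ variables receive the same value, so this instance is unsatisfiable. Each variable appears $2\binom{2r-2}{r-1}\leq 4^r$ times.

\bigskip

We now show how clauses can exchange messages. Given positive integers $b$ and $q$, put
\[
L=3b+4,\qquad a=2L+1,\qquad h=qa,\qquad d=16h,\qquad w=d^3.
\]
A \emph{block} consists of $2wd$ positions, divided into $d$ \emph{cells} of $2w$ positions each. Every clause will contain $b$ blocks. For a binary word written in a block, let $z_i$ be the number of ones in cell $i$ minus $w$. We call $z=(z_1,\ldots,z_d)$ the \emph{excess vector}. The \emph{labels} are the \emph{messages} $1,\ldots,q$ and the \emph{alarm} $\bot$.

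\begin{definition}\label{def:show}
A word \emph{shows} the message $j$ if
\[
\max z\geq ja-L,\qquad \min z\geq -ja-L,\qquad \textstyle\sum z\geq -h-L.
\]
It \emph{shows} $\bot$ if at least one of the following conditions holds:
\begin{enumerate}
\item[(A1)] $\max z\geq 2h-L$, \ $\min z\geq -h-L$ \ and \ $\sum z\geq -h-L$;
\item[(A2)] $\sum z\geq 2h-L$.
\end{enumerate}
\end{definition}

A word may show several labels or none, and it keeps its labels when zeros are changed to ones. A positive and a negative clause that share a whole block, in the same order, see complementary words. They must then agree on a message.

\begin{lemma}\label{lem:agree}
If a word shows the label $\lambda$ and its complement shows $\lambda'$, then $\lambda=\lambda'\neq\bot$.
\end{lemma}

\begin{proof}
The two excess vectors are $z$ and $-z$. Note that $h+L<2h-L$. Both vectors have sum at least $-h-L$, and hence at most $h+L$, so neither satisfies (A2). Therefore both have minimum at least $-h-L$, and hence maximum at most $h+L$, so neither satisfies (A1). Thus $\lambda$ and $\lambda'$ are messages, and
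\[
\lambda a-L\leq \max z=-\min(-z)\leq \lambda' a+L.
\]
As $a>2L$, we get $\lambda\leq\lambda'$. Equality follows by symmetry.
\end{proof}

In a general instance, blocks may overlap partially or in the wrong order, and a variable may lie in any number of blocks. The next lemma says that, in the plane, such overlaps are never more restrictive than pairs of shared blocks.

\begin{lemma}\label{lem:realize}
Consider a planar collection of clauses, not necessarily monotone, each of which has distinct variables and contains $b$ disjoint blocks. There is a set $\mathcal{M}$ of disjoint pairs of blocks, the two blocks of a pair lying in different clauses, with the following property.

Give each pair in $\mathcal{M}$ an arbitrary message. Then there is a truth assignment under which both blocks of each pair show its message and all other blocks show $\bot$. This remains true after any change of the assignment that affects at most two variables of each clause.
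\end{lemma}

\begin{proof}
A graph has an orientation with out-degrees at most $c$ if each of its subgraphs has at most $c$ times as many edges as vertices \cite{Hakimi}. We may take $c=3$ for simple planar graphs and $c=2$ for simple bipartite planar graphs. Below, a position is always a position in a block of a particular clause, so it corresponds to an edge of the incidence graph.

\emph{Step 1: Links.} Orient the incidence graph with out-degrees at most two. \emph{Discard} every position whose edge points from the clause to the variable. Each clause has at most two discarded positions, and each variable occupies at most two undiscarded positions. If it occupies two, join them by a \emph{link}. The links form a matching, and each link joins different clauses.

Call two clauses adjacent if a link joins them. This simple graph is a minor of the incidence graph, so we can orient it with out-degrees at most three. For every two blocks $A,B$ that are joined by a link, where the clause of $A$ points to that of $B$, delete one link between them and discard its end in $A$. Now every block has at most $3b+2=L-2$ discarded positions. Two undiscarded positions that hold the same variable are still linked.

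From now on, only the remaining links count. A position is \emph{free} if it is on no link; discarded positions are free. If a block is linked to $j$ other blocks, it has at least $j$ free positions, because one link to each of these blocks was deleted.

\emph{Step 2: Partners.} A block is \emph{rich} if it has at least $4h$ free positions. Two cells are \emph{close} if at least $4h$ links join them. Two blocks are \emph{partners} if there are four disjoint pairs of close cells between them.

We claim that a block $A$ that is not rich has a partner. If $B$ is not a partner of $A$, then by K\H{o}nig's theorem some set of at most three cells meets all close pairs between $A$ and $B$. So at most $6w+4hd^2$ links join $A$ and $B$. The block $A$ has fewer than $4h$ free positions and is linked to fewer than $4h$ blocks. If it had no partner, counting its positions would give
\[
2wd\leq 4h+4h(6w+4hd^2).
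\]
With $d=16h$ this reads $2w\leq 1+d^3/4$, contrary to $w=d^3$.

Choose an inclusion-minimal set of partner pairs that covers all blocks that are not rich. Viewed as a graph on the covered blocks, it has an end of degree one in every edge, so its components are stars. Let $\mathcal{M}$ consist of the components that are single edges.

\emph{Step 3: A fractional assignment.} Let messages for $\mathcal{M}$ be given. Give every position weight $1/2$, and define excess vectors by total weights. Initially they are zero. We can transfer any integer amount $t$ with $|t|\leq 2h$ between two close cells: on $4h$ links between them, change the weights of the two ends to $1/2+t/(4h)$ and $1/2-t/(4h)$. Transfers between different pairs of cells use different links. Proceed as follows; vectors are given up to the order of their entries.
\begin{itemize}
\item For a pair in $\mathcal{M}$ with message $j$, make two transfers so that both blocks have excess vector $(ja,-ja,0,\ldots,0)$.
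\item In a star with at least two edges, make four transfers along each edge so that every leaf has excess vector $(2h,-h,-h,-h,0,\ldots,0)$. The center gains $h$ from each leaf, so its total excess is at least $2h$.
\item A block in no star is rich. Raise the weights of $4h$ of its free positions to $1$. Its total excess becomes $2h$.
\end{itemize}
Every block now meets the inequalities for its intended label even without the terms $-L$.

\emph{Step 4: Rounding.} Form a bipartite graph whose edges are the positions. On one side are the links and the free positions, each of total weight at most one. On the other side are the cells of the blocks in stars and, as single vertices, the blocks in no star. These have integer total weights. By the integrality theorem for network flows, there are weights in $\{0,1\}$ with totals at most one on the first side and unchanged totals on the second. The inequalities of Step~3 are preserved.

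The undiscarded positions of weight one hold pairwise distinct variables, as no link has two ends of weight one. Make their literals true and set the other variables arbitrarily. In each block, at most $L-2$ positions of weight one hold a false literal, and at most $L$ do after a change as in the statement. So the maximum, the minimum and the sum of the excess vector each drop by at most $L$, which Definition~\ref{def:show} allows.
\end{proof}

\bigskip

The messages will be used to check a tiling. A \emph{tile} is a square with colored sides $\dW,\dS,\dE,\dN$, which may not be rotated. Two of the colors are white and red. Tile sets are finite and nonempty and do not contain the all-white tile. For a tile set $T$, a \emph{$T$-rectangle} is a rectangular array of tiles from $T$ in which touching sides have equal colors, and a side is white if and only if it is on the boundary. The following lemma is a version of the standard simulation of Turing machines \cite{Boas}. Our machines are deterministic, have one tape that is infinite to the right, and start on its first square with the tape blank.

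\begin{lemma}\label{lem:tiles}
From a Turing machine one can compute a tile set $T$ such that a $T$-rectangle exists if and only if the machine halts. In every $T$-rectangle, the red sides are exactly those between the tiles $i$ and $i+1$ of the top row, for the indices $i$ at which the final tape holds the symbol $1$.
\end{lemma}

\begin{proof}
Write tiles as $(\dW,\dS,\dE,\dN)$, with $\circ$ for white, $-$ for a neutral color and $\square$ for the blank symbol. Let $\kappa_0$ be the initial state and $\kappa_1$ the halting state. We use the following tiles, for all states $\kappa$ and tape symbols $c$:
\begin{enumerate}
\item $(\circ,\circ,-,(\kappa_0,\square))$ and $(-,\circ,-,\square)$;
\item $(-,c,-,c)$, \ $(\overrightarrow{\kappa},c,-,(\kappa,c))$ \ and \ $(-,c,\overleftarrow{\kappa},(\kappa,c))$;
\item $(-,(\kappa,c),\overrightarrow{\kappa'},c')$ or $(\overleftarrow{\kappa'},(\kappa,c),-,c')$, if on reading $c$ in state $\kappa\neq\kappa_1$ the machine writes $c'$, enters $\kappa'$ and moves right or left, respectively;
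\item $(e,c,e',\circ)$ and $(e,(\kappa_1,c),e',\circ)$, where $e$ is neutral or red, and $e'$ is red if $c=1$ and neutral otherwise.
\end{enumerate}
We add all tiles obtained by turning neutral sides white, except that the west side of $(-,\circ,-,\square)$ is never turned white.

The north sides of the bottom row of a $T$-rectangle spell the initial configuration. An arrow can only originate at a tile of the third kind, so each intermediate row performs exactly one step. The top row can be placed only on a halting configuration, and its red sides are as stated. Conversely, a halting computation gives a $T$-rectangle of any width larger than the space it uses.
\end{proof}

Fix a tile set $T$. A \emph{port} is a pair $(t,D)$, where $t\in T$ and $D$ is a nonwhite side of $t$. A tile is a \emph{corner} if it has no port $\dW$ and no port $\dS$. The ports $(t,\dE)$ and $(t',\dW)$ \emph{fit} if they have the same color and $t,t'$ have the same nonwhite sides among $\dN,\dS$. Likewise, $(t,\dN)$ and $(t',\dS)$ fit if they have the same color and $t,t'$ have the same nonwhite sides among $\dE,\dW$. No other ports fit. Touching sides in a $T$-rectangle always fit.

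Let $b$ be the number of ports. We identify the messages $1,\ldots,q$ with the following objects:
\begin{itemize}
\item the \emph{triples} $(p,u,v)\in\{0,1\}^3$;
\item the \emph{complaints} $\{\alpha,\beta\}$, where $\alpha,\beta$ are ports, possibly equal, that do not fit;
\item one further message $\star$.
\end{itemize}
Suppose that each port of a tile $t$ has a label, and that a bit $y$ is given. We say that $t$ \emph{accepts} if the following three conditions hold.
\begin{enumerate}
\item[(T1)] A complaint at a port contains that port. A port labelled $\star$ is red, and it requires $y=1$.
\item[(T2)] If all labels are triples $(p_D,u_D,v_D)$, then each of the equations
\[
u_{\dW}=u_{\dS},\qquad v_{\dW}=u_{\dN},\qquad v_{\dS}=u_{\dE}
\]
holds whenever both of its ports exist.
\item[(T3)] If all labels are triples, then $t$ has ports $\dN,\dE$ with $v_{\dN}\neq v_{\dE}$, or $t$ satisfies the \emph{parity condition}: $\sum_D p_D$ is odd if $t$ is a corner and even otherwise.
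\end{enumerate}
Informally, a corner creates a unit of parity, and only a defect can absorb it. The bits $u,v$ serve to report that going east and then north differs from going north and then east.

\begin{definition}
The function $f_T$ has $r=2wdb+|T|$ arguments: one block for each port and one \emph{switch} for each tile. Its value is $1$ if and only if, for every $t\in T$, one can choose at each port of $t$ a label shown by its block so that $t$ accepts, where $y$ is the switch of $t$.
\end{definition}

This function is increasing and can be computed from $T$. The all-zero word shows no label, so $f_T(0,\ldots,0)=0$. If at most two arguments are $0$, then every block shows $\bot$ by (A2), and the value is $1$. Hence $f_T$ is nonconstant and wide.

For $k\geq 2$ and $J\geq 1$, a $T$-rectangle has \emph{type} $(k,J)$ if its top row begins with $J$ disjoint \emph{runs} of $k$ consecutive tiles each, and its red sides are exactly those between consecutive tiles of the same run.

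\begin{lemma}\label{lem:upper}
If some $T$-rectangle has type $(k,J)$, then $\sigma(f_T)\leq k$.
\end{lemma}

\begin{proof}
Create one $f_T$-clause for each square $Q$ of the rectangle, positive or negative according to a checkerboard coloring. In the clause of $Q$ we use only the blocks and the switch of the tile lying on $Q$. For every two touching sides, put $2wd$ new variables, in the same order, into the two corresponding blocks. For every run, put one new variable into the switches of its $k$ squares. Fill each remaining position with a variable of its own.

No variable appears more than $k$ times. The incidence graph arises from a grid by replacing edges with parallel paths and adding pendant vertices and one vertex above each run. So it is planar.

Suppose that the instance is satisfied, and choose accepted labels on every square. By Lemma~\ref{lem:agree}, touching sides carry the same message. It is not a complaint, since it would contain two distinct ports that fit. It is not $\star$, since the switches at the two ends of a red side hold complementary literals. So all labels are triples.

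Let $Q$ have an eastern neighbor $Q_1$ and a northern neighbor $Q_2$, and let $Q_3$ be the square to its northeast. Then (T2) gives
\begin{align*}
v_{\dE}(Q)&=v_{\dW}(Q_1)=u_{\dN}(Q_1)=u_{\dS}(Q_3)\\
&=u_{\dW}(Q_3)=u_{\dE}(Q_2)=v_{\dS}(Q_2)=v_{\dN}(Q).
\end{align*}
By (T3), every square therefore satisfies the parity condition. In the sum of these conditions every bit $p$ is counted twice, but exactly one square is a corner. This is a contradiction.
\end{proof}

For the matching lower bound we use a theorem of Haxell \cite{Haxell}. Let $\Delta\geq 1$, and partition the vertices of a graph of maximum degree at most $\Delta$ into classes of size at least $2\Delta$. Then some independent set contains one vertex from each class.

\begin{lemma}\label{lem:lower}
A planar collection of $f_T$-clauses, not necessarily monotone, is satisfiable in each of the following cases:
\begin{enumerate}
\item[(i)] There is no $T$-rectangle.
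\item[(ii)] For some $k\geq 2$, every $T$-rectangle has type $(k,4k^2r)$, and every variable appears fewer than $k$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{piece} is a pair of a clause and a tile $t\in T$. It owns the blocks and the switch of $t$ in that clause. We have to make every piece accept.

Take the set $\mathcal{M}$ of Lemma~\ref{lem:realize}. Label the unpaired blocks with $\bot$, and label each pair whose ports $\alpha,\beta$ do not fit with the complaint $\{\alpha,\beta\}$. The remaining pairs are the edges of a loopless multigraph $H$ on the pieces. Write $Y=\east(X)$ if an edge joins port $\dE$ of $X$ to port $\dW$ of $Y$, and define $\north(X)$ analogously. Both partial maps are injective.

We label each component $K$ of $H$ separately. For any piece of $K$ chosen as its \emph{root}, the bits $p$ on the edges can be set so that the parity condition, with the sum taken over the incident edges of $H$, holds at all other pieces. To do so, set $p=0$ outside a spanning tree and process the tree from the leaves to the root. We use these bits whenever we name a root. There are four cases, of which we apply the first possible one.

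\emph{Case 1: Some piece of $K$ carries $\bot$ or a complaint.} Make it the root and set $u=v=0$ on all edges. Every piece accepts.

In the remaining cases every port in $K$ lies on an edge.

\emph{Case 2: For some piece $X$, both $Z=\north(\east(X))$ and $\east(\north(X))$ are defined, and they differ.} Make $X$ the root. Consider an edge from a piece to its eastern or northern neighbor $Y$. Set $u=1$ on this edge if and only if $Y=Z$. If the edge is horizontal, set $v=1$ if and only if $\north(Y)=Z$. If it is vertical, set $v=1$ if and only if $\east(Y)=Z$. Then (T2) holds at every piece. At $X$ we have $v_{\dE}=1$ and $v_{\dN}=0$, so every piece accepts.

\emph{Case 3: $K$ contains no corner.} Label all edges $(0,0,0)$. Every piece accepts.

\emph{Case 4: $K$ contains a corner $X$.} We first extract a $T$-rectangle. A \emph{row} is a sequence $Y_1,\ldots,Y_m$ with $Y_{i+1}=\east(Y_i)$, where $Y_1$ has no port $\dW$ and $Y_m$ has no port $\dE$. Since $\east$ is injective, iterating it from a piece without port $\dW$ never repeats a piece. So $X$ begins a row, and the pieces of any row are distinct.

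By the definition of fitting, the pieces of a row have the same ports among $\dN,\dS$. In particular, those in the row of $X$ have no port $\dS$. Suppose that the pieces of a row $Y_1,\ldots,Y_m$ have port $\dN$. Then $\north(Y_i)$ has the same ports among $\dE,\dW$ as $Y_i$. As Case~2 does not apply, $\east(\north(Y_i))=\north(Y_{i+1})$ for $i<m$. Thus the northern neighbors form a row as well. Iterating $\north$ from $X$ never repeats a piece, so we eventually reach a row without ports $\dN$. The tiles of these rows form a $T$-rectangle.

Under assumption (i), Case~4 therefore does not occur, and Lemma~\ref{lem:realize} turns our labels into a satisfying assignment.

Now assume (ii). In a component of Case~4, the top row just found contains $4k^2r$ disjoint runs of $k$ pieces. The $k$ switches of a run cannot all hold the same variable. So we can choose in each run a red edge whose two pieces have different switch variables. Call these edges \emph{candidates}. Each piece lies on at most one candidate.

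Two candidates \emph{conflict} if some clause contains a switch variable of each. The two switch variables of a candidate lie in at most $2k$ clauses. These contain at most $2kr$ variables, each of which occupies at most $k$ switches. Hence a candidate conflicts with at most $2k^2r$ others. By Haxell's theorem, we can select one candidate from each component of Case~4 so that no two selected candidates conflict.

In each such component, take an end of the selected edge as the root and set $u=v=0$ on all edges. Then replace the label of the selected edge by $\star$. Every piece now accepts, provided that the switches at both ends of each selected edge are $1$.

Apply Lemma~\ref{lem:realize} to all the labels, and afterwards make the literals in these switches true. Since the selected candidates do not conflict, the variables concerned are pairwise distinct, and each clause contains at most two of them. So every block still shows its label, and all clauses are satisfied.
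\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be a Turing machine that either runs forever or halts and outputs an integer $k\geq 2$. From $M$ one can compute a wide increasing function $f$ such that $\sigma(f)=\infty$ in the first case and $\sigma(f)=k$ in the second.
\end{theorem}

\begin{proof}
For any machine we can compute the tile set $T$ of Lemma~\ref{lem:tiles} and the arity $r$ of $f_T$. By Kleene's recursion theorem, which allows a machine to use its own description and is effective \cite[Chapter~11]{Rogers}, we can thus compute from $M$ a machine $M'$ that acts as follows. It runs $M$. If $M$ outputs $k$, it computes the number $r$ belonging to $M'$ itself, and halts with the word $(1^{k-1}0)^{4k^2r}$ at the start of an otherwise blank tape.

Let $T$ be the tile set of $M'$ and let $f=f_T$. If $M$ runs forever, there is no $T$-rectangle, and $\sigma(f)=\infty$ by Lemma~\ref{lem:lower}(i). Otherwise $T$-rectangles exist, and all have type $(k,4k^2r)$. Then $\sigma(f)\leq k$ by Lemma~\ref{lem:upper}, and $\sigma(f)\geq k$ by Lemma~\ref{lem:lower}(ii).
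\end{proof}

Applying Theorem~\ref{thm:main} to machines that print a given number or never halt, and then Theorem~\ref{thm:jump}, we obtain all possible thresholds.

\begin{corollary}
The values of $\sigma$ are exactly $2,3,\ldots$ and $\infty$. For every $k\geq 3$ there is an increasing function $f$ such that all instances of \fsat-$(k-1)$ are satisfiable, while \fsat-$k$ is $\NP$-complete.
\end{corollary}

Next, given any machine $M_0$, let $M$ run $M_0$ and then output $2$. Since the halting problem is undecidable, we obtain the following.

\begin{corollary}
No algorithm, given the truth table of a wide increasing function $f$, distinguishes $\sigma(f)=2$ from $\sigma(f)=\infty$. Consequently, unless $\mathcal{P}=\NP$, it is undecidable whether \fsat{} is $\NP$-hard. The same holds for \fsat-$s$ for every fixed $s\geq 3$.
\end{corollary}

Finally, let $M$ output the running time of $M_0$ plus two, and let $r$ be the arity of the resulting function. If a computable function $B$ of the arity bounded all finite thresholds, then $M_0$ would halt within $B(r)$ steps or never. This would again decide the halting problem.

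\begin{corollary}\label{cor:growth}
There is no computable function $B$ such that $\sigma(f)\leq B(r)$ for all nonconstant increasing functions $f$ of arity $r$ with $\sigma(f)<\infty$.
\end{corollary}

\section{Conclusion}

For a wide increasing function $f$ and $s\geq 3$, the problem \fsat-$s$ is either trivial or $\NP$-complete. The threshold between the two cases can be any integer at least two, or infinite, and no algorithm tells whether it is finite. As Lemma~\ref{lem:lower} allows arbitrary signs, the functions of Theorem~\ref{thm:main} keep their thresholds when mixed clauses are admitted.

Darmann, D\"ocker and Dorn \cite{DDD} proposed to prove hardness by finding a satisfiable planar gadget that forces a variable. Such a gadget exists exactly when $\sigma(f)<\infty$. One direction is in the proof of Theorem~\ref{thm:jump}. For the other, glue the gadget to its negated copy at the forced variable, which gives an unsatisfiable planar instance. This also shows that a gadget has at least $\sigma(f)/2$ clauses. By Corollary~\ref{cor:growth}, no computable function of the arity bounds the size of a smallest one.

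Our functions have very large arity, and we leave open how soon these phenomena begin. What is the least arity of a function with $4\leq\sigma(f)<\infty$? Is $\sigma(f)$ computable when $f$ is given by a single linear inequality with nonnegative coefficients?

\end{document}
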